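# The Price of Not Modeling the Behavior Policy in Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax weight and Q-function learning (MWL and MQL; Uehara et al., 2020) evaluate a policy without being told the behavior policy. Their class of state-action weights, however, is itself a model of that policy. We ask what is possible when this model is removed. We assume that the *state* importance weight and the Q-function lie in classes of size $N$, and that the behavior probabilities are arbitrary within a factor $\Lambda$. We obtain three results.

(1) The minimax error, up to constants. It is $n^{-1/2}+(\log N/n)^{\alpha}$, where $\alpha\in(0,1)$ solves an explicit equation in $\Lambda$ and the discount factor $\gamma$. A further term $\sqrt{\log n/n}$ appears exactly when $\alpha=1/2$. Root-$n$ evaluation is possible if and only if $\gamma<4\Lambda/(1+\Lambda)^2$.

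(2) Optimal estimators, built from MQL and MWL with discriminators and weights generated from powers of differences of candidate Q-functions. They only need importance weights that are correct up to a constant factor.

(3) Matching lower bounds with no state distribution shift. Constant accuracy can require exponentially many episodes in the horizon, even with two actions and two candidate Q-functions.

## 1 Introduction

Marginalized importance sampling avoids the curse of horizon in off-policy evaluation (OPE) by reweighting single transitions. The estimator of Liu et al. (2018) uses a class of state weights, a class of state-value functions, and the behavior policy $\pi_b$. Uehara et al. (2020) dispense with $\pi_b$ by making two changes at once. Value functions become Q-functions, and state weights become state-action weights.

Which change does the work? The state-action weight is $w^*(s,a)=w^{\mathcal S}(s)\pi_e(a|s)/\pi_b(a|s)$, where $w^{\mathcal S}$ is the state weight and $\pi_e$ is the evaluation policy. If $\pi_e$ has full support, then $\pi_b(a|s)\propto\pi_e(a|s)/w^*(s,a)$ wherever $w^{\mathcal S}(s)>0$. A class containing $w^*$ therefore gives a class of the same size containing $\pi_b$ on all relevant states. This is a substantial assumption when the data come from, say, human decisions.

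In a contextual bandit the assumption is unnecessary, since a Q-function class and overlap suffice. One might expect the same in an MDP once the shift in states is corrected. This paper asks: **do a realizable state weight and a realizable Q-function suffice for OPE when $\pi_b$ is not modeled at all?** They give consistency at every discount factor, but the rate deteriorates with the horizon. Our contributions are as follows.

- (Section 3) We determine the minimax error jointly in the sample size, the class size and the state coverage, with no logarithmic gaps.
- (Section 4) We prove an inequality for the MQL loss under weights that are wrong by a bounded factor. It gives an optimal estimator for long horizons.
- (Section 5) For short horizons, we generate a weight class from the Q-function class and pass it to MWL. The resulting doubly robust estimator has a root-$n$ term that is free of $\log N$, and an optimal higher-order term.
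- (Section 6) We prove matching lower bounds on MDPs where $\pi_b$ and $\pi_e$ have the same state distribution at every time step.

## 2 Preliminaries

Consider an MDP with finitely many actions, rewards in $[0,1]$, and $\gamma\in(0,1)$. The reward and next state are independent given $(s,a)$. The initial distribution $d_0$ and the policy $\pi_e$ are known. Write $Q$ for the Q-function of $\pi_e$, $d$ for its normalized discounted occupancy, and $\mathrm E_0$ for expectation over $s\sim d_0$, $a\sim\pi_e(s)$. The goal is to estimate $R_{\pi_e}=(1-\gamma)\mathrm E_0[Q]$.

The data are $n$ i.i.d. tuples $(s,a,r,s')$ with $s\sim\mu$ and $a\sim\pi_b(s)$. We write $\mathrm E$ and $\mathrm E_n$ for the exact and empirical expectations under this law, and $\mathrm E_d$ when $(s,a)\sim d$ instead. The state weight is $w^{\mathcal S}(s)=d(s)/\mu(s)$, so $\mathrm E[w^*\,\cdot\,]=\mathrm E_d[\,\cdot\,]$. Inside expectations, $f$ means $f(s,a)$ and $f'$ means $\mathrm E_{a'\sim\pi_e(s')}f(s',a')$. Every bounded $f$ satisfies
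$$\mathrm E_d[f-\gamma f']=(1-\gamma)\mathrm E_0[f].\tag{1}$$
The MWL and MQL losses are
$$L_{\rm w}(u,f)=\mathrm E[u(\gamma f'-f)]+(1-\gamma)\mathrm E_0[f],\qquad L_{\rm q}(q,u)=\mathrm E[u(r+\gamma q'-q)],$$
with empirical versions $L_{{\rm w},n}$ and $L_{{\rm q},n}$. We write $[x]^j=\operatorname{sgn}(x)|x|^j$.

**Assumption 1 (Realizability).** $Q\in\mathcal Q$ and $w^{\mathcal S}\in\mathcal W^{\mathcal S}$. Both classes have at most $N$ members, where $N\ge2$. Their functions take values in $[0,1/(1-\gamma)]$ and $[0,C]$ respectively, where $C\ge1$.

**Assumption 2 (Overlap).** For known $\Lambda>1$ and $\beta\in(0,1/\Lambda]$, we have $\beta\le\pi_b(a|s)\le\Lambda\beta$ whenever $\pi_e(a|s)>0$.

A lower bound on $\pi_b$ alone is the case $\Lambda=1/\beta$.

**Minimax error.** Let $\mathcal E_n$ be the infimum of all $\varepsilon$ with the following property. For every choice of the spaces, $d_0$, $\pi_e$ and the two classes, some estimator has error at most $\varepsilon$ with probability at least $3/4$ on every instance satisfying Assumptions 1 and 2.

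**The exponent.** For $k\ge1$, the generalized Kantorovich constant (see Furuta, 1998) is
$$K_\Lambda(k)=\max_{\theta\in[0,1]}\frac{1-\theta+\theta\Lambda^k}{(1-\theta+\theta\Lambda)^k}.\tag{2}$$
The ratio is the $k$-th moment of a two-point variable with mean one. Hence $K_\Lambda$ increases continuously and strictly from $1$ to $\infty$. We define $k$, $\alpha$ and $p$ by
$$\gamma K_\Lambda(k)=1,\qquad \alpha=1-1/k,\qquad p=1/\alpha .$$
Since $K_\Lambda(2)=(1+\Lambda)^2/(4\Lambda)$, the sign of $\alpha-1/2$ is the sign of $\gamma_c-\gamma$, where
$$\gamma_c=\frac{4\Lambda}{(1+\Lambda)^2}.$$

## 3 Overview of Prior Guarantees and the Main Result

| Method | Behavior policy | Realizable objects |
|---|---|---|
| Liu et al. (2018) | known | $w^{\mathcal S}$, $V^{\pi_e}$ |
| MWL and MQL (Uehara et al., 2020) | modeled through $w^*$ | $w^*$, $Q$ |
| FORE (van der Laan and Kallus, 2026) | modeled through $w^*$ | $w^*$ |
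| This paper | overlap only | $w^{\mathcal S}$, $Q$ |

*Table 1: Assumptions of OPE methods that do not need Bellman completeness.*

**Methods that model the weight.** MWL and MQL have error of order $\sqrt{\log N/n}$ when $w^*$ and $Q$ are realizable. Van der Laan and Kallus (2026) show that realizability of $w^*$ alone is enough for OPE. They also analyze fitted Q-evaluation with estimated weights (van der Laan and Kallus, 2025). When $Q$ is realizable, their Theorem 1 has a higher-order dependence on the weight error. Without completeness, each of these bounds has an approximation term that need not vanish if the weight error stays fixed, as it does in our setting.

**Methods that model only $Q$.** Realizability of $Q$ and coverage do not give sample-efficient OPE (Foster et al., 2022; Jia et al., 2024). The known guarantees depend on coverage in a surrogate system induced by the function class (Jia et al., 2024; Amortila et al., 2026; Li and Jiang, 2026). These results do not say what is gained from knowing the true state weight.

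Our main result settles the last row of Table 1. All proofs are in the appendices.

**Theorem 1.** Let $m=n/C\ge\max\{2,\log N\}$. Up to factors depending only on $\gamma,\beta,\Lambda$,
$$\mathcal E_n\asymp\begin{cases}m^{-1/2}+(\log N/m)^\alpha,&\gamma<\gamma_c\quad(\alpha>1/2),\\[3pt] \sqrt{(\log N+\log m)/m},&\gamma=\gamma_c\quad(\alpha=1/2),\\[3pt] (\log N/m)^\alpha,&\gamma>\gamma_c\quad(\alpha<1/2).\end{cases}$$
If $\gamma\ge1/2$ and $\alpha\le1/3$, the factors depend only on $\beta$ and $\Lambda$. Moreover, as $\gamma\to1$,
$$(1-\gamma)p\to I_\Lambda:=l-1-\log l>0,\qquad\text{where } l=\frac{\log\Lambda}{\Lambda-1}.$$

We note three consequences.

1. For long horizons, the sample complexity at small accuracy $\varepsilon$ is $C\log N\cdot(\Theta(1)/\varepsilon)^{p}$, with $p\sim I_\Lambda/(1-\gamma)$. The curse of horizon returns for every $\Lambda>1$.
2. Below the threshold, the error is of order $m^{-1/2}$ if and only if $\log N\lesssim m^{1-1/(2\alpha)}$. The exponent thus still matters, as it limits how large the classes can be.
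3. With two actions and the usual overlap condition $\beta\le\pi_b\le1-\beta$, the threshold is $\gamma_c=4\beta(1-\beta)$. Probabilities in $[0.45,0.55]$ give $\gamma_c=0.99$. Probabilities in $[0.1,0.9]$ give $\gamma_c=0.36$ and $I_\Lambda\approx0.57$.

## 4 MQL with Power Discriminators

Our upper bounds use only the following condition.

**Assumption 3.** $\mathcal Q$ is as in Assumption 1. A class $\mathcal G$ of at most $N$ state-action functions with values in $[0,C_g]$ contains some $g^*$ with $w^*\le g^*\le\Lambda w^*$.

Assumptions 1 and 2 imply it with $\mathcal G=\{w(s)\pi_e(a|s)/\beta:w\in\mathcal W^{\mathcal S}\}$ and $C_g=C/\beta$. In that case $g^*=w^*\pi_b/\beta$.

**Derivation.** Let $f=q-Q$ be the error of a candidate. Then $L_{\rm q}(q,w^*f)=-\mathrm E_d[f(f-\gamma f')]$. By (1) and Jensen's inequality, $\|\gamma f'\|^2\le\gamma\|f\|^2$ in the $L^2$ norm of $\mathrm E_d$. Expanding the square gives
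$$\mathrm E_d[f(f-\gamma f')]\ \ge\ \tfrac12\big\{(1-\gamma)\|f\|^2+\|f-\gamma f'\|^2\big\}\ \ge\ \sqrt{1-\gamma}\,\|f\|\,\|f-\gamma f'\|.$$
A relative error $\eta$ in the weight changes the left side by at most $\eta\|f\|\|f-\gamma f'\|$. So the discriminator still detects $q$ if $\eta<\sqrt{1-\gamma}$.

For larger errors we raise $f$ to a higher power, which emphasizes the states where $|f|$ is largest. For smaller errors a lower power suffices. The critical power is $p-1$.

**Lemma 2.** Under Assumption 3, for every bounded $f$ and every $\tau\ge0$,
$$\mathrm E\big[g^*[f]^{p-1}\mathbf 1\{|f|>\tau\}(f-\gamma f')\big]\ \ge\ \alpha(1-\gamma)\Big\{\mathrm E_0(|f|^p-\tau^p)_++\tau^p\,\mathrm P_d(|f|>\tau)\Big\}.$$
Consequently, for every $j>0$,
$$\mathrm E\big[g^*[f]^{p-1+j}(f-\gamma f')\big]\ \ge\ \alpha(1-\gamma)\frac{j}{p+j}\,\mathrm E_d|f|^{p+j}.\tag{3}$$

Let $\mathcal D=\{(1-\gamma)(q-\tilde q):q,\tilde q\in\mathcal Q\}$, whose members are bounded by one. For a discriminator class $\mathcal U$ and $\lambda>0$, define
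$$M_n(q)=\max_{u\in\mathcal U}\Big\{(1-\gamma)|L_{{\rm q},n}(q,u)|-2\lambda\mathrm E_n[u^2]\Big\},\qquad \hat q=\operatorname*{arg\,min}_{q\in\mathcal Q}M_n(q).\tag{4}$$
Throughout, $\delta\in(0,1)$ and $\ell=4\log(4N/\delta)$.

**Theorem 3.** Suppose Assumption 3 holds and $p>2$. In (4), take
$$\mathcal U=\big\{g\,([f]^{p-1}+[f]^{2p-3}):g\in\mathcal G,\ f\in\mathcal D\big\},\qquad\lambda=\frac{\alpha(1-\gamma)(p-2)}{32(p-1)\Lambda C_g}.$$
With probability at least $1-\delta$,
$$\big|(1-\gamma)\mathrm E_0[\hat q]-R_{\pi_e}\big|\le\left(\frac{128\,p^2(p-1)\,\Lambda C_g\,\ell}{(p-2)(1-\gamma)^2\,n}\right)^{\alpha}.$$

The first power in $\mathcal U$ detects the error at the initial distribution. The second makes the mean of the loss control its variance, which is why no logarithm is lost.

### 4.1 Case Studies

**Example 1 (Inaccurate weights).** Suppose $\tilde w$ satisfies $|\tilde w-w^*|\le\eta w^*$ with $\eta\in(0,1)$. Assumption 3 holds with $g^*=\tilde w/(1-\eta)$ and $\Lambda=(1+\eta)/(1-\eta)$, so $\gamma_c=1-\eta^2$. There is no error floor for any such $\eta$. Root-$n$ evaluation is possible if and only if $\eta<\sqrt{1-\gamma}$. Necessity holds because the instances in Section 6 satisfy Assumption 3 with a known $g^*$.

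**Example 2 (A misspecified behavior model).** Suppose $\pi_0\le\pi_b\le\Lambda\pi_0$ for a known function $\pi_0$ with $\pi_e/\pi_0$ bounded. Then $\mathcal G=\{w\pi_e/\pi_0:w\in\mathcal W^{\mathcal S}\}$ satisfies Assumption 3. A better model of $\pi_b$ improves the exponent even if it is inconsistent.

### 4.2 Connections to Related Work

For exact weights and $p=2$, the derivation is the stability argument for on-policy TD (Tsitsiklis and Van Roy, 1997). Tests built from pairs of candidate Q-functions appear in Xie and Jiang (2021) and P. Liu et al. (2025). The quadratic penalty in (4) is the stabilizer of Dikkala et al. (2020) and Uehara et al. (2021). The new ingredient is Lemma 2, which gives the critical power for each $\Lambda$ and a tail bound that survives at that power.

## 5 MWL with Generated Weights and the Doubly Robust Estimator

When $p\le2$, we want $\log N$ to leave the root-$n$ term. A doubly robust correction can do this, but it needs a weight function, and no member of $\mathcal G$ need be close to $w^*$.

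Uehara et al. (2020, Example 1) observe that a weight only has to balance the chosen discriminators. We use this freedom. Split the data into four folds. To simplify notation, let each fold have $n$ tuples in this section. Set
$$\kappa=\frac{C_g\ell}{n},\qquad\varepsilon=\kappa^\alpha,\qquad\Gamma=1+\int_1^{1/\varepsilon}t^{p-3}\,dt,$$
and assume $\kappa\le1$. Then $\Gamma\le1+\min\{1/(2-p),\log(1/\varepsilon)\}$. For $g\in\mathcal G$ and $|f|\le1$, define
$$u_{g,f}=g\,\psi(f/\varepsilon),\qquad\psi(x)=[x]^{p-1}\Big(1+\frac1\Gamma\int_1^{|x|\vee1}t^{p-3}\,dt\Big).$$
The weight $u_{g^*,f}$ is a good reply to the discriminator $f$, and computing it requires no knowledge of the MDP.

**Lemma 4.** Suppose Assumption 3 holds, $p\le2$ and $|f|\le1$. Then $u=u_{g^*,f}$ satisfies
$$L_{\rm w}(u,f)\le\varepsilon\Big(1-\frac{\alpha(1-\gamma)}{8\Lambda}\cdot\frac{\mathrm E[u^2]}{C_g\Gamma}\Big).$$

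The estimator has four steps, one for each fold.

1. **Localize by MQL.** Run (4) with $\mathcal U=\{g[f]^{2p-1}:g\in\mathcal G,f\in\mathcal D\}$ and $\lambda=\alpha(1-\gamma)/(16\Lambda C_g)$. Let
$$\mathcal F=\big\{\pm(1-\gamma)(q-\hat q):q\in\mathcal Q,\ M_n(q)\le2\ell/(\lambda n)\big\}\cup\{0\}.$$

2. **Generate weights.** For each $g\in\mathcal G$, make one pass over the fold. In round $t$, set
$$\nu_t(f)\propto\exp\Big(\frac1{10C_g}\sum_{i<t}Y_i(f)\Big),\qquad f_t=\sum_{f\in\mathcal F}\nu_t(f)f,\qquad u_t=u_{g,f_t}.$$
Here $\nu_t$ is a distribution on $\mathcal F$, and $Y_t(f)=\varepsilon^{p-1}\{u_t(\gamma f'-f)+(1-\gamma)\mathrm E_0[f]\}$ is evaluated on the $t$-th tuple. Let $\bar u_g=\frac1n\sum_tu_t$.

3. **Select by MWL.** Let $\hat w$ minimize, over $u\in\{\bar u_g:g\in\mathcal G\}$,
$$T_n(u)=\max_{f\in\mathcal F}\Big\{|L_{{\rm w},n}(u,f)|+\frac{\varepsilon^{p-1}}{4C_g}\mathrm E_n[u^2(f-\gamma f')^2]\Big\}+\frac{\varepsilon}{C_g\Gamma}\mathrm E_n[u^2].$$

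4. **Combine.** Output $\hat R=(1-\gamma)\mathrm E_0[\hat q]+\mathrm E_n[\hat w(r+\gamma\hat q'-\hat q)]$.

**Theorem 5.** Suppose Assumption 3 holds, $p\le2$ and $\kappa\le1$. With probability at least $1-\delta$,
$$|\hat R-R_{\pi_e}|\lesssim\sqrt{\frac{C_g\Gamma\log(4/\delta)}n}+\Big(\frac{C_g\ell}n\Big)^\alpha,$$
where the constant depends only on $\gamma$ and $\Lambda$.

### 5.1 Connections to Related Work

Step 4 is the estimator of Kallus and Uehara (2022). Choosing weights to balance the possible regression errors is the idea of Hirshberg and Wager (2021). For one-step problems, Gu et al. (2026) obtain a remainder equal to the squared stochastic error without a consistent weight estimate. This corresponds to $\alpha=1$, which is the limit of our exponent as $\gamma\to0$. Theorem 1 shows that such a remainder is unattainable for every $\gamma>0$.

Li and Jiang (2026) learn one weight per data point in finite-horizon MDPs. Their bound has no explicit $\log N$, and is expressed through the realized weights and matching losses. They also use no-regret play against a best response (Freund and Schapire, 1999) for computation. Lemma 4 lets us bound both the loss and the size of the weights in advance, at the optimal order.

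## 6 Lower Bounds without State Distribution Shift

We allow the learner more data than in Section 2. It receives $n$ independent *episodes*. With probability $1/C$, an episode starts from $d_0$, follows $\pi_b$, and stops after each transition with probability $1-\gamma$. Otherwise it is a single transition at an isolated dummy state. The last transitions of the episodes form a dataset as in Section 2. For $C=1$, the data are ordinary episodes of $\pi_b$.

**Theorem 6.** Let $m=n/C\ge\max\{2,\log N\}$. The following bounds hold even when the episodes are observed in full.

(a) $\mathcal E_n\gtrsim(\log N/m)^\alpha$.

(b) $\mathcal E_n\gtrsim m^{-1/2}$.

(c) If $\alpha=1/2$, then $\mathcal E_n\gtrsim\sqrt{\log m/m}$.

The constants depend only on $\gamma$ and $\Lambda$. For $\gamma\ge1/2$, the constant in (a) depends only on $\Lambda$. The hard instances have two actions, a deterministic $\pi_e$, and a known $w^{\mathcal S}$. Started from $d_0$, the two policies have the same state distribution at every time step.

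If $\pi_b$ were revealed, reweighting the rewards would solve these instances with error $O(\sqrt{C/(\beta n)})$ at every horizon. The difficulty comes entirely from the unknown behavior policy.

**Idea of the construction.** The state has a level that moves up or down, and the value is proportional to the level, with an unknown sign. The behavior policy plays the target action more often in states that are about to move up. These states are marked by a random function that cannot be learned from the sample. The logged transitions of the target action therefore drift upward faster than the policy really does.

We arrange for the value to satisfy the Bellman equation under both the real and the apparent dynamics. The sign is then visible only at the top level, which an episode started at level $v_0$ reaches with probability $O(v_0^p)$. A secret parity hides the sign for the first $\Omega(\log N)$ visits there.

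That an unstructured propensity can imitate confounding goes back to Robins and Ritov (1997). The confounder imitated here is memoryless, as in Bruns-Smith (2021); see also Kallus and Zhou (2020). In those works the confounder is real and the return is only partially identified. Hiding state types by a random assignment is a device of Foster et al. (2022) and Jia et al. (2024). Values that grow geometrically along a chain appear in Wang et al. (2021).

## 7 Discussions

**What the weight class of MWL provides.** Moving from value functions to Q-functions is enough for consistency without a model of $\pi_b$. It is not enough for a sample complexity polynomial in the horizon. MWL obtains that from the model of $\pi_b$ inside its weight class. By Example 1, root-$n$ evaluation needs that model to be accurate only to a relative error below $\sqrt{1-\gamma}$.

**Scope.** We assumed finite classes, exact realizability of $Q$, and a known $\Lambda$. The estimators enumerate the classes. We have shown that the constants in Theorem 1 are uniform in $\gamma$ only when $\gamma\ge1/2$ and $\alpha\le1/3$. Adaptation to $\Lambda$ and the effect of misspecifying $Q$ remain open.

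## A Proofs of Section 4 (MQL)

**Lemma 7.** (i) There are $\theta\in(0,1)$ and $0<\rho_-<1<\rho_+=\Lambda\rho_-$ with the following properties. The variable $\rho$ that equals $\rho_+$ with probability $\theta$, and $\rho_-$ otherwise, has $\mathbb E\rho=1$ and $\gamma\mathbb E\rho^k=1$. Also,
$$\gamma t^k\le1+k(t-1)\qquad\text{for all }t\in[\rho_-,\rho_+].$$

(ii) The quantities $k,\theta,\rho_\pm$ are continuous in $\gamma$. As $\gamma\to1$, we have $k\to1$ and $(1-\gamma)p\to I_\Lambda$, and $\theta$ has a limit in $(0,1)$.

*Proof.* Let $\theta$ attain the maximum in (2). It is interior, because the ratio equals $1<1/\gamma$ at both endpoints. Put $\rho_-=1/(1-\theta+\theta\Lambda)$. The two moment identities follow at once.

The first-order condition in $\theta$ reads $\gamma(\rho_+^k-\rho_-^k)=k(\rho_+-\rho_-)$. So the chord of $t\mapsto\gamma t^k$ over $[\rho_-,\rho_+]$ has slope $k$. It passes through $(\mathbb E\rho,\gamma\mathbb E\rho^k)=(1,1)$. Convexity gives (i).

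The exponent $k=K_\Lambda^{-1}(1/\gamma)$ is continuous and tends to one. Solving the first-order condition gives
$$\theta=\frac{\Lambda^k-1-k(\Lambda-1)}{(k-1)(\Lambda-1)(\Lambda^k-1)}\ \longrightarrow\ \frac{\Lambda\log\Lambda-\Lambda+1}{(\Lambda-1)^2}\in(0,1).$$
Since $1/\gamma-1=\mathbb E[\rho(\rho^{k-1}-1)]$, the ratio $(1-\gamma)/(k-1)$ tends to $\mathbb E[\rho\log\rho]$ under the limiting law. This is positive by Jensen's inequality. In the limit $\rho_-=1/(\Lambda l)$, so
$$\mathbb E[\rho\log\rho]=\log\rho_-+\theta\rho_+\log\Lambda=-\log(\Lambda l)+\Lambda l-1=I_\Lambda .$$
Finally, $p=k/(k-1)$. ∎

**Proof of Lemma 2.** Let $x,y\in\mathbb R$ and $t\in[\rho_-,\rho_+]$. The exponents $p$ and $k$ are conjugate. By Young's inequality and Lemma 7,
$$\gamma pt[x]^{p-1}y\le\gamma|y|^p+(p-1)\gamma t^k|x|^p\le\gamma|y|^p+(pt-1)|x|^p.$$
Equivalently, $\gamma|y|^p-|x|^p\ge pt[x]^{p-1}(\gamma y-x)$. With $\varphi(x)=(|x|^p-\tau^p)_+$, this implies
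$$\gamma\varphi(y)-\varphi(x)\ge\mathbf 1\{|x|>\tau\}\big\{pt[x]^{p-1}(\gamma y-x)+(1-\gamma)\tau^p\big\}.$$
Indeed, for $|x|>\tau$ use $\varphi(y)\ge|y|^p-\tau^p$, and otherwise use $\varphi(x)=0\le\varphi(y)$.

Substitute $x=f(s,a)$, $y=f(s',a')$ with $a'\sim\pi_e(s')$, and $t=\rho_-g^*(s,a)/w^*(s,a)$. Take expectations with $(s,a)\sim d$. By (1), the left side becomes $-(1-\gamma)\mathrm E_0\varphi(f)$. Since $g^*$ vanishes where $w^*$ does, we obtain
$$p\rho_-\,\mathrm E\big[g^*[f]^{p-1}\mathbf 1\{|f|>\tau\}(f-\gamma f')\big]\ge(1-\gamma)\big\{\mathrm E_0\varphi(f)+\tau^p\mathrm P_d(|f|>\tau)\big\}.$$
The right side is nonnegative and $\rho_-<1$, which proves the first claim. For (3), drop the $\mathrm E_0$ term and integrate against $j\tau^{j-1}d\tau$ on $(0,\infty)$. ∎

**Concentration.** We use the following form of Freedman's inequality (Beygelzimer et al., 2011). Let $X_1,\dots,X_n$ be adapted with $|X_t|\le b$, and let $\mathrm E_t$ denote expectation given the past. For fixed $0<\lambda\le1/(2b)$, with probability at least $1-2e^{-\ell}$,
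$$\Big|\sum_t(X_t-\mathrm E_tX_t)\Big|\le\lambda\sum_t\mathrm E_tX_t^2+\frac\ell\lambda.\tag{5}$$
For i.i.d. variables, applying (5) to $X^2$ with parameter $1/(2b^2)$ gives
$$|\mathrm E_nX^2-\mathrm EX^2|\le\tfrac12\mathrm EX^2+2b^2\ell/n.\tag{6}$$
Since $4\lambda^2b^2\le1$, it follows that
$$\lambda\mathrm EX^2-\frac{\ell}{\lambda n}\le2\lambda\mathrm E_nX^2\le3\lambda\mathrm EX^2+\frac\ell{\lambda n}.\tag{7}$$
The proofs of Theorems 3 and 5 each use (5) at most $4N^4$ times. All these uses therefore hold together with probability at least $1-\delta/2$, and we work on that event.

**Lemma 8.** In (4), suppose $|\mathcal U|\le N^3$, $|u|\le b$ for all $u\in\mathcal U$, and $\lambda\le1/(2b)$. Then $M_n(Q)\le2\ell/(\lambda n)$. Moreover, if $M_n(q)\le2\ell/(\lambda n)$ and $\Delta=(1-\gamma)(q-Q)$, then
$$\mathrm E[u(\Delta-\gamma\Delta')]\le4\lambda\mathrm E[u^2]+\frac{4\ell}{\lambda n}\qquad\text{for all }u\in\mathcal U.$$

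*Proof.* We have $(1-\gamma)|r+\gamma q'-q|\le1$. So (5) gives, for all $q$ and $u$,
$$(1-\gamma)|L_{{\rm q},n}(q,u)-L_{\rm q}(q,u)|\le\lambda\mathrm E[u^2]+\ell/(\lambda n).$$
The first claim follows from $L_{\rm q}(Q,u)=0$ and the left half of (7) with $X=u$. The second follows from the right half of (7) and the identity $(1-\gamma)L_{\rm q}(q,u)=-\mathrm E[u(\Delta-\gamma\Delta')]$. ∎

**Proof of Theorem 3.** Lemma 8 applies to $\hat q$ with $b=2C_g$. Let $\Delta=(1-\gamma)(\hat q-Q)$ and $u=g^*([\Delta]^{p-1}+[\Delta]^{2p-3})\in\mathcal U$. Lemma 2 with $\tau=0$, and (3) with $j=p-2$, give
$$\mathrm E[u(\Delta-\gamma\Delta')]\ge\alpha(1-\gamma)\Big\{\mathrm E_0|\Delta|^p+\frac{p-2}{2p-2}\mathrm E_d|\Delta|^{2p-2}\Big\}.$$
Since $(g^*)^2\le\Lambda C_gw^*$ and $|\Delta|\le1$, we have $\mathrm E[u^2]\le4\Lambda C_g\mathrm E_d|\Delta|^{2p-2}$. By the choice of $\lambda$, the second term on the right is at least $4\lambda\mathrm E[u^2]$. Lemma 8 now yields
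$$\alpha(1-\gamma)\mathrm E_0|\Delta|^p\le4\ell/(\lambda n).$$
The estimation error is $|\mathrm E_0\Delta|\le(\mathrm E_0|\Delta|^p)^{1/p}$. ∎

## B Proofs of Section 5 (MWL and the Doubly Robust Estimator)

Constants in this appendix depend only on $\gamma$ and $\Lambda$. We have $\varepsilon^p=\kappa$ and $C_g\ge\mathrm E[w^*]=1$. For $|f|\le1$,
$$|u_{g,f}|\le2g\,\varepsilon^{1-p}|f|^{p-1}\le2C_g\varepsilon^{1-p}.\tag{8}$$

**Proof of Lemma 4.** A change of variables gives
$$\varepsilon^{p-1}u=g^*[f]^{p-1}\Big(1+\frac{\varepsilon^{2-p}}\Gamma\int_\varepsilon^1\mathbf 1\{|f|>\tau\}\tau^{p-3}d\tau\Big).$$
Apply Lemma 2 at $\tau=0$ and under the integral. Since $0<2p-2\le2$ and $\Gamma\ge1$,
$$\begin{aligned}\varepsilon^{p-1}\mathrm E[u(f-\gamma f')]&\ge\alpha(1-\gamma)\Big\{\mathrm E_0|f|^p+\frac{\varepsilon^{2-p}}{\Gamma}\cdot\frac{\mathrm E_d(|f|^{2p-2}-\varepsilon^{2p-2})_+}{2p-2}\Big\}\\&\ge\alpha(1-\gamma)\Big\{\mathrm E_0|f|^p+\frac{\varepsilon^{2-p}}{2\Gamma}\mathrm E_d|f|^{2p-2}-\kappa\Big\}.\end{aligned}$$
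Young's inequality gives $\varepsilon^{p-1}\mathrm E_0f\le\alpha\mathrm E_0|f|^p+(1-\alpha)\kappa$. Hence
$$\varepsilon^{p-1}L_{\rm w}(u,f)\le\kappa-\frac{\alpha(1-\gamma)}{2\Gamma}\varepsilon^{2-p}\mathrm E_d|f|^{2p-2}.$$
By (8), $\varepsilon^{2-p}\mathrm E_d|f|^{2p-2}\ge\kappa\mathrm E[u^2]/(4\Lambda C_g)$. Dividing by $\varepsilon^{p-1}$ finishes the proof. ∎

**Proof of Theorem 5.** In each step we condition on the earlier folds.

*Step 1.* Let $M_n(q)\le2\ell/(\lambda n)$, $\Delta=(1-\gamma)(q-Q)$ and $u=g^*[\Delta]^{2p-1}$. By (3) with $j=p$,
$$\mathrm E[u(\Delta-\gamma\Delta')]\ge\tfrac12\alpha(1-\gamma)\mathrm E_d|\Delta|^{2p}.$$
Since $4p-2\ge2p$, we also have $4\lambda\mathrm E[u^2]\le\frac14\alpha(1-\gamma)\mathrm E_d|\Delta|^{2p}$. Lemma 8 with $b=C_g$ gives $\mathrm E_d|\Delta|^{2p}\lesssim\kappa$. It also shows that $Q$ and $\hat q$ pass the test defining $\mathcal F$, so $(1-\gamma)(\hat q-Q)\in\mathcal F$.

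By the triangle inequality, then (1) applied to $|f|^{2p}$ and Jensen's inequality, every $f\in\operatorname{conv}(\mathcal F)$ satisfies
$$\mathrm E_d|f|^{2p}+\mathrm E_0|f|^{2p}+\mathrm E_d|f-\gamma f'|^{2p}\lesssim\kappa.\tag{9}$$

*Step 2.* Consider the pass with $g=g^*$. For $f\in\mathcal F$, we use (8), Hölder's inequality with exponents $k$ and $p$, and (9) to get
$$\varepsilon^{2p-2}\,\mathrm E[u_t^2(f-\gamma f')^2]\le4\Lambda C_g\,\mathrm E_d\big[|f_t|^{2p-2}(f-\gamma f')^2\big]\lesssim C_g\kappa.\tag{10}$$
Also $\varepsilon^{2p-2}(\mathrm E_0f)^2\lesssim\varepsilon^{2p-1}\le\kappa$ by (9). Thus $\mathrm E_tY_t(f)^2\lesssim C_g\kappa$. By (8), $|Y_t(f)|\le5C_g$.

The map $Y_t$ is linear in $f$. Applying $e^x\le1+x+x^2$, valid for $|x|\le1$, to the successive normalizers of $\nu_t$ gives the usual exponential-weights bound
$$\max_{f\in\mathcal F}\sum_tY_t(f)\le10C_g\log|\mathcal F|+\sum_tX_t,\qquad X_t=Y_t(f_t)+\frac1{10C_g}\sum_f\nu_t(f)Y_t(f)^2 .$$
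Here $|X_t|\le\frac32\sum_f\nu_t(f)|Y_t(f)|$. Therefore $|X_t|\le8C_g$, $\mathrm E_tX_t^2\lesssim C_g\kappa$, and $\mathrm E_tX_t\le\mathrm E_tY_t(f_t)+O(\kappa)$.

Apply (5) with parameter $1/(16C_g)$ to $X_t$ and to each $Y_t(f)$. Every deviation is $O(n\kappa)$, and so is $C_g\log|\mathcal F|$. Since $\mathrm E_tY_t(f)=\varepsilon^{p-1}L_{\rm w}(u_t,f)$, Lemma 4 gives
$$\max_{f\in\mathcal F}L_{\rm w}(\bar u_{g^*},f)\le\frac1n\sum_tL_{\rm w}(u_t,f_t)+O(\varepsilon)\le O(\varepsilon)-\frac{\alpha(1-\gamma)\varepsilon}{8\Lambda C_g\Gamma}\cdot\frac1n\sum_t\mathrm E[u_t^2].$$
Because $\mathcal F$ is symmetric, the left side equals $\max_f|L_{\rm w}(\bar u_{g^*},f)|\ge0$. So this maximum is $O(\varepsilon)$, and $\mathrm E[\bar u_{g^*}^2]\lesssim C_g\Gamma$ by Jensen's inequality. Jensen's inequality also extends (10) to $\bar u_{g^*}$. Writing $T$ for the population version of $T_n$, we conclude that $T(\bar u_{g^*})\lesssim\varepsilon$.

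*Step 3.* Every candidate $u$ satisfies $|u|\le2C_g\varepsilon^{1-p}$. Apply (5) and (7) to $X=u(f-\gamma f')$ with parameter $\lambda'=\varepsilon^{p-1}/(8C_g)$, for which $\ell/(\lambda'n)=8\varepsilon$. Apply (6) to $X=u$, for which the last term is $8C_g\varepsilon^{2-p}\le8C_g$. For every candidate we obtain
$$\max_{f\in\mathcal F}|L_{\rm w}(u,f)|+\frac{\varepsilon\,\mathrm E[u^2]}{2C_g\Gamma}-24\varepsilon\ \le\ T_n(u)\ \le\ 2T(u)+24\varepsilon.$$
Since $T_n(\hat w)\le T_n(\bar u_{g^*})$, it follows that $\max_f|L_{\rm w}(\hat w,f)|\lesssim\varepsilon$ and $\mathrm E[\hat w^2]\lesssim C_g\Gamma$.

*Step 4.* By the Bellman equation, the conditional bias of $\hat R$ is $L_{\rm w}(\hat w,\hat q-Q)$. This is $O(\varepsilon)$ because $(1-\gamma)(\hat q-Q)\in\mathcal F$. By Bernstein's inequality, with probability at least $1-\delta/2$ the deviation of $\hat R$ from its conditional mean is at most a constant times
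$$\sqrt{C_g\Gamma\log(4/\delta)/n}+C_g\varepsilon^{1-p}\log(4/\delta)/n .$$
The last term is at most $\varepsilon$. ∎

## C Proofs of Section 6 (Lower Bounds) and of Theorem 1

### C.1 The Instances

Take $\theta,\rho_\pm$ from Lemma 7, and put
$$y_\pm=\rho_\pm^{k-1},\qquad D=y_+-y_-,\qquad\vartheta=\theta\rho_+,\qquad\omega=1/\gamma-1.$$
Then $y_-<1<y_+$ and $1-\vartheta=(1-\theta)\rho_-$. Also $y_\pm^{p-1}=\rho_\pm$ and $y_\pm^p=\rho_\pm^k$. Hence
$$\gamma\{\vartheta y_++(1-\vartheta)y_-\}=1,\qquad\gamma\{\theta y_+^p+(1-\theta)y_-^p\}=1.\tag{11}$$
With $\eta=(\Lambda-1)/(\Lambda+1)$, define
$$x_0=\min\Big\{\frac{1-\vartheta}2,\frac1{6\Lambda},\frac{\omega^2}{3\Lambda D^2}\Big\},\qquad L_0=\min\Big\{\frac{x_0}D,\frac{\eta}{2(1-\gamma)y_+}\Big\},\qquad A=\frac{4\omega}{D^2}.$$

Fix $v_0\in(0,1)$ and a nondecreasing $L_0$-Lipschitz function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$. Both will be chosen later. For $v<1$, let
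$$x=x(v)=\gamma\{\Phi(vy_+)-\Phi(vy_-)\},\qquad e(v)=\Phi(v)-\gamma\{\vartheta\Phi(vy_+)+(1-\vartheta)\Phi(vy_-)\}.$$
We have $0\le x\le x_0v$ and $|e(v)|\le(1-\gamma)L_0+x\le1$. An instance is indexed by a sign $\sigma\in\{\pm1\}$ and by the secrets described below.

**States and rewards.** The actions are $0$ and $1$, and $\pi_e$ always plays $1$. A state $(v,B,z)$ has three components.

- The *level* $v\in(0,y_+)$ is *low* if $v<1$ and *top* otherwise.
- The variable $B$ lies in $\{-1,0,1\}$, with $B=0$ at top levels.
- The *tag* $z=(i,\xi,c_0,c)$ lies in $[M]\times[0,1)\times\mathbb F_2\times\mathbb F_2^J$. It is drawn uniformly and afresh at every step.

The initial state has $v=v_0$ and $B=0$.

Rewards take the values $\pm\bar r$ with $\bar r=6/\gamma$, and are independent of the next state given $(s,a)$. We specify their means, all of which lie in $[-\bar r/2,\bar r/2]$. The map $r\mapsto(1+r/\bar r)/2$ moves them to $[0,1]$ at the end. Action $0$ always has mean reward zero.

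Put $\bar\pi=(1+\Lambda)\beta/2$. The dummy state is absorbing, with mean reward zero and $\pi_b(1|s)=\bar\pi$.

**Low levels.** Each low state has a type $h\in\{0,+1,-1\}$. Under action $1$ the mean reward is
$$B/\gamma+\sigma e(v)+h/2.$$
The state then moves either *up* to level $vy_+$ with $B'=0$, or *down* to level $vy_-$ with $B'=\pm1$. Let
$$o=\frac{1-x-\vartheta}{1-x},\qquad\tau=\frac{4x\vartheta(1-1/\Lambda)}{1+2x\vartheta},\qquad Z=\frac{1-o}\Lambda+o\Big(1-\frac\tau2\Big).$$
The table specifies the transition, the behavior probability $\pi_h=\pi_b(1|s)$, and an auxiliary distribution $o_h$.

| Type $h$ | Probability of up | Mean of $B'$ | $\pi_h$ | $o_h$ |
|---|---|---|---|---|
| $0$ | $1-x$ | $-\sigma x(1-x-\vartheta)$ | $\Lambda\beta$ | $1-o=\vartheta/(1-x)$ |
| $\sigma$ | $0$ | $\sigma x\vartheta-h/2$ | $\beta$ | $o/2$ |
| $-\sigma$ | $0$ | $\sigma x\vartheta-h/2$ | $\beta/(1-\tau)$ | $o/2$ |

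In each row the mean of $B'$ is at most the probability of moving down in absolute value, so the transition is well defined. Also $0\le\tau\le\min\{4x,1-1/\Lambda\}$, so Assumption 2 holds.

The numbers $P_h=\beta o_h/(Z\pi_h)$ sum to one. Split $[0,1)$ into three intervals of lengths $P_h$. Given secrets $\zeta_1,\dots,\zeta_M\in[0,1)$, the type of a state is determined by which interval contains $\xi+\zeta_i\bmod1$. For any fixed secrets, a fresh tag has type $h$ with probability exactly $P_h$.

Let $\mathsf K_h$ be the law of $(v',B')$ under action $1$ for type $h$. Under action $0$, whatever the tag, $(v',B')$ has the law
$$\frac{\sum_hP_h(1-\pi_h)\mathsf K_h}{1-\beta/Z}.\tag{12}$$
This is a probability distribution because $\sum_hP_h\pi_h=\beta/Z<1$.

**Top levels.** Both actions keep the level. There are two versions.

- In the *plain* version, action $1$ has mean reward $\sigma(1-\gamma)\Phi(v)$, and $\pi_b(1|s)=\bar\pi$.
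- The *masked* version has a further secret $c^\star\in\mathbb F_2^J$. Let $\chi=(-1)^{c_0+\langle c^\star,c\rangle}$, which is a uniform sign for a fresh tag. Action $1$ has mean reward $\sigma(1-\gamma)\Phi(v)+\chi/2$, and
$$\pi_b(1|s)=\bar\pi\{1-2\sigma\chi(1-\gamma)\Phi(v)\}.$$
This lies in $[\beta,\Lambda\beta]$ because $2(1-\gamma)\Phi(v)\le\eta$.

### C.2 Properties of the Instances

**Lemma 9.**

(i) The Q-function depends only on $\sigma$ in the plain version, and only on $(\sigma,c^\star)$ in the masked version. After rescaling,
$$R_{\pi_e}=\tfrac12+\sigma\gamma(1-\gamma)\Phi(v_0)/12.$$

(ii) The process $(v_t,B_t)$ is the same Markov chain under $\pi_e$ and $\pi_b$, for both signs and all secrets. From a low level it moves up with probability $\theta(v)=\vartheta/(\Lambda Z)$.

(iii) At a low level, average over an unobserved type $h\sim P_h$. The resulting laws of $(a,r,v',B')$ for the two signs have KL divergence at most $e(v)^2$. At a plain top level the divergence is at most $\Phi(v)^2$. At a masked top level with an unobserved uniform $\chi$, it is zero.

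*Proof.* We begin with (ii). Under $\sum_hP_h\mathsf K_h$, the probability of moving up is $(1-o)(1-x)/(\Lambda Z)=\theta(v)$. Using $(1-o)(1-x-\vartheta)=o\vartheta$, the mean of $B'$ is
$$\frac{\sigma o}Z\Big\{-\frac{x\vartheta}\Lambda+x\vartheta\Big(1-\frac\tau2\Big)-\frac\tau4\Big\}=0,$$
by the definition of $\tau$. So this law does not depend on $\sigma$. By (12), it is also the law of $(v',B')$ under $\pi_b$.

Under $\sum_ho_h\mathsf K_h$, the probability of moving up is $\vartheta$ and the mean of $B'$ is $-\sigma xo\vartheta+\sigma xo\vartheta=0$. This law does not depend on $\sigma$ either. The numerator of (12) equals $\sum_hP_h\mathsf K_h-(\beta/Z)\sum_ho_h\mathsf K_h$, so (12) is also free of $\sigma$.

For (i), we claim that $Q(s,1)=\sigma\Phi(v)+B/\gamma$, plus $\chi/2$ at masked top states. The $\chi$ of a next state averages to zero, so the Bellman equation holds at top levels. At a low level, the expected value of $h/2+\gamma\sigma\Phi(v')+B'$ equals $\sigma\{\gamma\Phi(vy_-)+\vartheta x\}$ for each of the three types. Since $e(v)=\Phi(v)-\gamma\Phi(vy_-)-\vartheta x$, the Bellman equation holds there too. The bounded solution is unique, which proves the claim. The values $Q(s,0)$ follow from one Bellman backup and do not involve the $\zeta_i$. The formula for $R_{\pi_e}$ follows from the value at the initial state.

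For (iii), at a low level action $1$ has probability $\beta/Z$ for both signs. Given $a=0$, nothing depends on $\sigma$. Given $a=1$, the type has law $o_h$, and we saw that the law of $(v',B')$ is free of $\sigma$. So are the moments
$$\mathbb E[h]=0,\qquad\mathbb E[h\mathbf 1\{\text{up}\}]=0,\qquad\mathbb E[hB']=-o/2.$$
As $(v',B')$ takes three values, these moments determine $\mathbb E[h\mid v',B']$. Hence the conditional means of $r$ given $(a=1,v',B')$ differ by exactly $2e(v)$ between the two signs. Both reward values have probability at least $1/4$, so the KL divergence is at most the $\chi^2$ divergence, which is at most $\frac{16}3e(v)^2/\bar r^2\le e(v)^2$. The same calculation covers plain top levels.

At a masked top level, averaging over $\chi$ gives $\mathbb P(a=1)=\bar\pi$ and $\mathbb E[r\mathbf 1\{a=1\}]=0$ for both signs. ∎

Tags are fresh, so part (ii) shows that the two policies have the same state distribution at every time. Consequently $w^{\mathcal S}=C\cdot\mathbf 1\{s\ne\text{dummy}\}$ in every instance, and $\mathcal W^{\mathcal S}$ can be a singleton. By part (i), $\mathcal Q$ needs $2$ members in the plain version and $2^{J+1}$ in the masked version.

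**Lemma 10.** Let $T$ be the first time the level is top. Then
$$\mathbb E[\gamma^T]\le e^{Ay_+}v_0^p,\qquad\mathbb E[\gamma^tv_t^p\mathbf 1\{t<T\}]\le e^{Ay_+}v_0^p\quad\text{for all }t\ge0.$$

*Proof.* We have $\rho_-=\vartheta/\Lambda+1-\vartheta$, and so
$$\rho_--Z=x(1-o)(1-1/\Lambda)+o\tau/2\in[0,3x].$$
Also $\theta=\vartheta/(\Lambda\rho_-)$, $\rho_-\ge1/\Lambda$ and $3\Lambda x\le1/2$. Therefore
$$\theta\le\theta(v)\le\frac\theta{1-3\Lambda x}\le\theta e^{6\Lambda x_0v}.$$

Let $Y$ equal $y_+$ with probability $\gamma\theta y_+^p$, and $y_-$ with probability $\gamma(1-\theta)y_-^p$. These sum to one by (11). For $y=\rho^{k-1}$, the Cauchy–Schwarz inequality gives
$$\mathbb EY=\gamma\mathbb Ey^{p+1}\ge\gamma\frac{(\mathbb Ey^p)^2}{\mathbb Ey^{p-1}}=\frac1\gamma=1+\omega.$$
Put $U(v)=v^pe^{-Av}$. For $v<1$, Hoeffding's lemma yields
$$\frac{\gamma\mathbb E[U(v')\mid v]}{U(v)}\le e^{6\Lambda x_0v}\,\mathbb Ee^{-Av(Y-1)}\le\exp\Big(6\Lambda x_0v-A\omega v+\frac{A^2D^2v^2}8\Big)\le1.$$
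The last step uses $v^2\le v$ and $A\omega-A^2D^2/8=2\omega^2/D^2\ge6\Lambda x_0$.

So $\gamma^{t\wedge T}U(v_{t\wedge T})$ is a nonnegative supermartingale. Both claims follow, since $e^{-Ay_+}v^p\le U(v)\le v^p$ at every level and $v_T\ge1$. ∎

### C.3 Proof of Theorem 6

For each sign, draw the secrets independently and uniformly, and let $\mathbb P_\sigma$ be the resulting law of the data. Suppose $\mathrm{TV}(\mathbb P_+,\mathbb P_-)<1/2$. Then no test finds $\sigma$ with probability $3/4$ under both signs, and Lemma 9(i) gives
$$\mathcal E_n\ge\gamma(1-\gamma)\Phi(v_0)/12.\tag{13}$$

When a tag carries an index $i$ not seen before, $\xi+\zeta_i\bmod1$ is uniform and independent of that tag and of the past. The number of observed states is almost surely finite, and its law does not depend on $M$. For large $M$, an index therefore repeats with probability at most $1/20$. Outside this event, the data can be coupled with an *ideal experiment* in which an unobserved type is drawn afresh at every low step. Lemma 9(iii) applies to each low step of that experiment.

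An episode started from $d_0$ includes the transition at time $t$ with probability $\gamma^t$. By Lemma 10, the number $S$ of observed transitions from top levels satisfies
$$\mathbb ES=\frac{m\,\mathbb E[\gamma^T]}{1-\gamma}\le\frac{m\,e^{Ay_+}v_0^p}{1-\gamma}.\tag{14}$$

**Part (a).** Take $\Phi(v)=L_0v$, so that $e\equiv0$ by (11). Take
$$v_0=\Big(\frac{(1-\gamma)e^{-Ay_+}\log N}{200\,m}\Big)^\alpha<1.$$
Then $\mathbb ES\le(\log N)/200$.

If $N<2^{11}$, use the plain version. Here $\mathbb P(S\ge1)\le1/20$, and the two ideal experiments agree until a top transition occurs. So $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le3/20$.

If $N\ge2^{11}$, use the masked version with $J=\lfloor\log_2N\rfloor-1$. Then $|\mathcal Q|\le N$ and $J-5\ge\frac12\log N$. By Markov's inequality, $\mathbb P(S>J-5)\le1/100$. Also, $J-5$ uniform vectors in $\mathbb F_2^J$ are linearly dependent with probability at most $2^{-5}$.

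Whenever the vector $c$ at a top transition lies outside the span of those at earlier top transitions, $\chi$ is uniform given the tag and the past. Outside the events just bounded, the data can thus be coupled with an experiment in which both $h$ and $\chi$ are fresh. By Lemma 9(iii), that experiment does not depend on $\sigma$. Hence
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le2\Big(\frac1{20}+\frac1{100}+\frac1{32}\Big)<\frac12.$$

In both cases, (13) gives
$$\mathcal E_n\ge\frac{\gamma(1-\gamma)L_0}{12}\Big(\frac{1-\gamma}{200}\Big)^\alpha e^{-\alpha Ay_+}\Big(\frac{\log N}m\Big)^\alpha.$$

It remains to check uniformity in $\gamma$. As $\gamma\to1$, we have $D\sim(k-1)\log\Lambda$. By Lemma 7(ii), the quantities $\alpha/(1-\gamma)$, $D/(1-\gamma)$, $1-\vartheta$ and $y_+$ extend to continuous positive functions of $\gamma\in[1/2,1]$. So $x_0$, $(1-\gamma)L_0$ and $(1-\gamma)^\alpha$ are bounded below on $[1/2,1)$, and $\alpha Ay_+$ is bounded above. All these bounds depend only on $\Lambda$.

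**Part (b).** Use one absorbing initial state and the dummy state, with $\pi_b(1|s)=\bar\pi$. Give action $1$ at the initial state a Bernoulli reward with mean $\frac12\pm c_1m^{-1/2}$. The KL divergence between the two data laws is $O(c_1^2/(1-\gamma))$. For small $c_1$, Pinsker's inequality gives total variation below $1/2$, and the claim follows.

**Part (c).** Now $p=2$. Use the plain version with $v_0^2=c_2(\log m)/m$, where $c_2\le e^{-2}$ is a small constant. Since $\log m\le\sqrt m$, the number $\ell_0=\log(1/v_0)$ is at least $1+\frac14\log m$. Take
$$\Phi(v)=L_0\int_0^v\min\Big\{1,\frac{(\log(1/t))_+}{\ell_0}\Big\}dt.$$
Then $\Phi(v_0)=L_0v_0$ and $\Phi\le L_0/\ell_0$.

The derivative $\Phi'(t)$ is $(L_0/\ell_0)$-Lipschitz as a function of $\log t$. Hence, for $y>0$,
$$|y\Phi(v)-\Phi(vy)|=y\Big|\int_0^v\{\Phi'(t)-\Phi'(ty)\}dt\Big|\le\frac{L_0\,v\,y|\log y|}{\ell_0}.$$
With the first identity in (11), this gives $|e(v)|\lesssim v/\ell_0$.

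By the chain rule, Lemmas 9(iii) and 10, and (14), the KL divergence between the ideal experiments is at most
$$m\sum_{t\ge0}\mathbb E[\gamma^te(v_t)^2\mathbf 1\{t<T\}]+\frac{L_0^2}{\ell_0^2}\mathbb ES\ \lesssim\ \frac m{\ell_0^2}\sum_{t\ge0}\min\{v_0^2,\gamma^t\}\ \lesssim\ \frac{mv_0^2}{\ell_0}\ \le\ 4c_2.$$
For small $c_2$, Pinsker's inequality and the coupling give $\mathrm{TV}(\mathbb P_+,\mathbb P_-)<1/2$. Then (13) yields $\mathcal E_n\gtrsim\sqrt{\log m/m}$. ∎

### C.4 Proof of Theorem 1

The lower bounds are Theorem 6, and the limit of $(1-\gamma)p$ is Lemma 7(ii).

For the upper bounds, take $\delta=1/4$ and $C_g=C/\beta$, so that $\ell\asymp\log N$. If $\alpha<1/2$, apply Theorem 3. If $\alpha\ge1/2$, apply Theorem 5 with folds of size $\lfloor n/4\rfloor$. There $\Gamma\lesssim1$ for $\alpha>1/2$, and $\Gamma\lesssim\log m$ for $\alpha=1/2$. If the folds are empty or $\kappa>1$, the claimed rate is at least a constant, and the estimate $1/2$ suffices.

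Finally, let $\gamma\ge1/2$ and $p\ge3$. Then $(p-1)/(p-2)\le2$ and $p^{2/p}\le3$. The factor $(1-\gamma)^{-2\alpha}$ is bounded in terms of $\Lambda$, because $\alpha/(1-\gamma)$ is. So the constant in Theorem 3 depends only on $\beta$ and $\Lambda$. ∎
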